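\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\PE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\vartheta}
\newcommand{\one}{\mathbf 1}
\newcommand{\PREC}{\mathsf{PREC}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Fr}{\mathsf F}
\newcommand{\nnorm}[1]{\left\vert\!\left\vert\!\left\vert#1\right\vert\!\right\vert\!\right\vert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The price of positive definiteness]{The exact price of positive definiteness in large Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neighborhood selection and its quasi-Bayesian version fit a Gaussian graphical model without forcing the precision matrix to be positive definite. This is usually seen as a computational shortcut. We show that over a wide range of sample sizes it is statistically unavoidable, and we find where that range ends. Consider models with $p$ nodes, degree at most $s$ and eigenvalues in $[1,\kappa]$, and ask for a consistent estimate whose graph has false discovery rate at most $\alpha<1$. A thinned quasi-posterior draw achieves this once $n\gg s\log p$. If the estimate must also be positive definite, the task has a sharp threshold at
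\[n=2\kappa^2s^2\big(\sqrt{\log p}-\sqrt{\log s}\big)^2 .\]
Below the threshold, there are models on which almost all the edges of any consistent positive definite estimate are false. This covers every penalized likelihood estimator and the draws of every exact posterior distribution. Above the threshold, a procedure built on the quasi-posterior succeeds. We also find the exact first-order sample size needed for each intermediate level of accuracy.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
We study the fitting of a Gaussian graphical model with $p$ nodes and maximum degree $s$ from $n$ observations. Three things are commonly expected of the fitted precision matrix. It should be close to the true one. Most of its edges should be real. And it should be positive definite, so that it describes a probability distribution.

Likelihood methods, penalized or Bayesian, have the third property by construction. The neighborhood selection method of \cite{MB} drops it and solves $p$ separate regressions. Atchad\'e \cite{A15} used the same relaxation to build a product-form quasi-posterior distribution, and obtained contraction in the largest column norm at the rate $\sqrt{s\log(p)/n}$, with a sample size linear in $s$ (see also \cite{A19,AB}). The motivation there is computational. Positive definiteness is expected to hold for typical draws, or else to be restored afterwards \cite[Remark 3]{A15}. The same paper recalls, following \cite{RWRY}, that guarantees for the graphical lasso need a sample size quadratic in $s$. These two remarks suggest a question that does not refer to any method. Does positive definiteness itself cost observations, and if so, how many?

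We answer this question for matrices with eigenvalues in $[1,\kappa]$, with no condition on the strength of the edges. Accuracy can be combined with either one of the other two properties once $n\gg s\log p$. All three can be had together if and only if, to first order,
\[n>2\kappa^2s^2\big(\sqrt{\log p}-\sqrt{\log s}\big)^2 .\]
This holds whenever $s\to\infty$ and $s\le p^\gamma$ for some $\gamma<1$, and for every false discovery level $\alpha\in(0,1)$. More generally, Theorem~\ref{thm:main} gives the exact sample size at which the squared error reaches the order $1/m$, for every $1\le m\le s$. The obstruction lies in the selected graph. Below the threshold, a graph with a non-negligible share of true edges supports no good Gaussian model, whatever weights are put on it (Theorem~\ref{thm:graph}).

The closest earlier results are the following. Thresholding the estimator of Ren, Sun, Zhang and Zhou \cite{RSZZ} gives all three properties when $n\ge Cs^2\log p$, for an unspecified $C$. Liu \cite{Liu} controls the false discovery rate when $n\gg s^2\log^3p$. Cai, Liu and Zhou \cite{CLZ} show that consistency in spectral norm needs $n\gg s^2\log p$ when $p$ is large. That bound concerns a stronger loss and holds with or without positive definiteness, so it does not separate the two kinds of fit (see Remark~\ref{rem:spectral}). Jankov\'a and van de Geer \cite{JvdG} note that invertibility of nodewise estimates has not been studied. It is known that thresholding can destroy positive definiteness \cite{GR}, and there are estimators designed to keep it \cite{Roth,XMZ,ZRXB}. Song and Cheng \cite{SC} study the conflict between estimation risk and false discoveries for sparse vectors. We know of no earlier lower bound on the sample size cost of positive definiteness in this problem.

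Section~\ref{sec:setup} describes the model and the quasi-posterior distribution, and shows what can be done with a linear sample size. Section~\ref{sec:main} contains the main results. Some limitations and open questions are collected in Section~\ref{sec:conclusion}. All proofs are in Section~\ref{sec:proof}.

\section{Quasi-Bayesian fitting of Gaussian graphical models}\label{sec:setup}
We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\Fr$ and $\langle\cdot,\cdot\rangle$ for the usual Frobenius norm and inner product, and $\nnorm{K}=\max_j\|K_{\cdot j}\|_2$. A graph is a set of unordered pairs from $\{1,\dots,p\}$. The graph $G(K)$ of a symmetric matrix $K$ consists of its non-zero off-diagonal positions, and $K$ is \emph{supported on} $G$ if $G(K)\subseteq G$. Let $\Theta$ be the set of symmetric $p\times p$ matrices $\K$ such that $I\preceq\K\preceq\kappa I$ and $G(\K)$ has maximum degree at most $s$.

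Throughout, $\kappa>1$ and $\alpha,\gamma,\delta\in(0,1)$ are fixed. The letters $c,C$ denote positive constants that depend only on these four numbers and may change from line to line. The constants $s_0$ and $a_0$ depend on the same numbers and are taken large enough.

\begin{assumption}\label{H1}
The rows of $X\in\mathbb R^{n\times p}$ are independent with law $\mathbf N(0,\K^{-1})$, where $\K\in\Theta$.
\end{assumption}

\begin{assumption}\label{H2}
$s_0\le s\le p^\gamma$ and $n\le p^3$.
\end{assumption}

The bound $n\le p^3$ only serves to keep $\log n$ of order $\log p$. All the thresholds below lie well inside this range.

\subsection{Fits and their risks}
A \emph{fit} is a possibly randomized function $(\hat G,\hat\K)$ of $X$, where $\hat G$ is a graph and $\hat\K$ is a symmetric matrix supported on $\hat G$. A matrix estimator is a fit with $\hat G=G(\hat\K)$, and so is a draw from a posterior distribution. The precision of a graph is
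\[\PREC(\hat G)=\frac{|\hat G\cap G(\K)|}{|\hat G|},\qquad \PREC(\emptyset)=1 .\]
A fit has \emph{level} $\alpha$ if its false discovery rate $\PE_\K[1-\PREC(\hat G)]$ is at most $\alpha$ for all $\K\in\Theta$. We set
\[\mathcal R=\inf\,\sup_{\K\in\Theta}\PE_\K\nnorm{\hat\K-\K}^2,\]
where the infimum is over all fits of level $\alpha$. We define $\mathcal R^+$ in the same way, with the extra requirement that $\hat\K$ be positive definite.

\subsection{The quasi-posterior distribution}
Let $X^{(j)}$ be $X$ without its $j$-th column $X_{\cdot j}$. The regression of $X_{\cdot j}$ on $X^{(j)}$ has coefficients $\theta_{\star j}=(-\K_{kj}/\K_{jj})_{k\ne j}$ and noise variance $1/\K_{jj}$. Following \cite{A15}, we draw $\theta_1,\dots,\theta_p$ independently from
\[\check\Pi_j(\mathrm d\theta\mid X)\propto q_j(\theta)\,\Pi(\mathrm d\theta),\qquad q_j(\theta)=\exp\big(-\tfrac14\|X_{\cdot j}-X^{(j)}\theta\|_2^2\big).\]
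Under $\Pi$ the coordinates are independent. Each is zero with probability $1-p^{-2}$ and standard Laplace otherwise. This tuning differs from the one analyzed in \cite{A15}, in that it does not use the unknown $\K_{jj}$. Let $\check\K_{jj}$ be $n/\|X_{\cdot j}-X^{(j)}\theta_j\|_2^2$ clipped to $[1,\kappa]$, and let $\check\K_{kj}=-\check\K_{jj}(\theta_j)_k$ for $k\ne j$. We call the matrix $\check\K$, which need not be symmetric, a \emph{quasi-posterior draw}. Put
\[\lambda=\sqrt{\log(p)/n},\qquad \epsilon=\sqrt s\,\lambda .\]
We need a variant of the contraction theorem of \cite{A15}.

\begin{lemma}\label{lem:contract}
Assume H\ref{H1}, H\ref{H2} and $n\ge a_0s\log p$. Let $1\le r\le s$, and suppose that each $\theta_{\star j}$ is within Euclidean distance $\sqrt r\lambda$ of an $r$-sparse vector. (This always holds for $r=s$.) Then, with probability at least $1-Cp^{-3}$ over the data and the draw,
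\[\max_j\|\theta_j\|_0\le Cr,\qquad \max_j\|\theta_j-\theta_{\star j}\|_2\le C\sqrt r\lambda,\qquad \nnorm{\check\K-\K}\le C\sqrt r\lambda .\]
\end{lemma}
\begin{proof}See Section~\ref{sec:proof:contract}.\end{proof}

Projecting $\check\K$ onto $\{I\preceq K\preceq\kappa I\}$ in the norm $\nnorm{\cdot}$ at most doubles the error. So positive definiteness is free if false edges are ignored. Control of false edges is also free if positive definiteness is ignored.

\begin{proposition}\label{prop:thin}
Assume H\ref{H1}, H\ref{H2} and $n\ge a_0s\log p$. Then $\mathcal R\le Cs\log(p)/n$. The bound is attained on a graph obtained by randomly thinning each column of a quasi-posterior draw.
\end{proposition}
\begin{proof}See Section~\ref{sec:proof:props}.\end{proof}

\section{Positive definite fits}\label{sec:main}
\subsection{The threshold}
For a real number $m\in[1,s]$, define
\begin{equation}\label{eq:nstar}
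n_\star(m)=2\kappa^2s^2\Big(\sqrt{\log(p/m)}-\sqrt{\log(s/m)}\Big)^2 .
\end{equation}
This function increases with $m$, and under H\ref{H2} it is of order $s^2\log p$.

\begin{theorem}\label{thm:main}
Assume H\ref{H1} and H\ref{H2}, and let $1\le m\le s$.
\begin{enumerate}
\item If $n\le(1-\delta)n_\star(m)$, then $\mathcal R^+\ge c/m$.
\item If $n\ge(1+\delta)n_\star(m)$, then $\mathcal R^+\le C/m$. This is attained by a fit with eigenvalues in $[c,C]$. For $m=s$ the bound improves to $Cs\log(p)/n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Sections~\ref{sec:proof:lower} and~\ref{sec:proof:upper}.\end{proof}

\begin{corollary}\label{cor:threshold}
Assume H\ref{H1} and H\ref{H2}, and let $s\to\infty$. If $\limsup n/n_\star(1)<1$, then $\mathcal R^+$ stays bounded away from zero. If $\liminf n/n_\star(1)>1$, then $\mathcal R^+\to0$.
\end{corollary}
\begin{proof}
Apply part (1) with $m=1$. Apply part (2) with $m=\min(s,\log p)$, for which $n_\star(m)/n_\star(1)\to1$.
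\end{proof}

\begin{remark}[shape of the transition]
If $\log s=o(\log p)$, then $n_\star(1)\sim n_\star(s)\sim2\kappa^2s^2\log p$. At this point $\mathcal R^+$ jumps from a constant to $O(1/s)$, while $\mathcal R=O(1/s)$ on both sides. If $s=\lfloor p^\gamma\rfloor$, there is an intermediate phase. For $n\sim2\rho\kappa^2s^2\log p$ with $(1-\sqrt\gamma)^2<\rho<1-\gamma$, solving \eqref{eq:nstar} for $m$ gives
\[\mathcal R^+=p^{-\beta+o(1)},\qquad \beta=1-\frac{(1-\gamma+\rho)^2}{4\rho}\in(0,\gamma).\]
\end{remark}

\begin{remark}[where the formula comes from]
In the hardest models each node has a bounded number of strong edges, and about $s$ weak edges of size about $1/s$. The strong edges and the diagonal form a matrix with a slightly negative eigenvalue. The weak edges raise that eigenvalue to one, although their squared column norm is only about $1/s$. A positive definite fit has to replace them. To do so with squared error $1/m$, it needs about $m$ extra edges per node, and a fixed share of these must be true.

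The $z$-score of a weak edge has mean about $\sqrt n/(\kappa s)$. About $m$ false edges per node exceed $\sqrt{2\log(p/m)}$, and about $m$ weak edges exceed $\sqrt n/(\kappa s)+\sqrt{2\log(s/m)}$. Equating these two levels gives \eqref{eq:nstar}. This kind of count is familiar from the study of rare and weak effects \cite{DJ}. The upper bound shows that no model in $\Theta$ is harder. When $m$ is much smaller than $s$, most weak edges remain undetected, and the proof inflates the detected ones so that they stand in for the rest.
\end{remark}

\subsection{The obstruction is in the graph}
Let $\KL(\K,K)=\frac12\{\mathrm{Tr}(\K^{-1}K)-p-\log\det(\K^{-1}K)\}$ be the Kullback--Leibler divergence between the two Gaussian laws. For a graph $G$, define
\[\mathcal D(G,\K)=\frac1p\inf_K\,\min\big\{\|K-\K\|_\Fr^2,\ \KL(\K,K)\big\},\]
where $K$ ranges over positive definite matrices supported on $G$. This is the error per node of the best Gaussian model on $G$, chosen with full knowledge of $\K$. It is $O(1)$ even for the empty graph.

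\begin{theorem}\label{thm:graph}
Assume H\ref{H1} and H\ref{H2}. Let $1\le m\le s$ and $n\le(1-\delta)n_\star(m)$. There is a probability measure $\nu$ on $\Theta$ such that, if $\K\sim\nu$, every randomized graph estimator $\hat G$ satisfies
\[\PREC(\hat G)\le C\big(m\,\mathcal D(\hat G,\K)+p^{-c}\big)\]
with probability at least $1-Cp^{-c}$.
\end{theorem}
\begin{proof}See Section~\ref{sec:proof:lower}.\end{proof}

\begin{remark}
Take $m=1$. Under $\nu$, a positive definite estimate whose relative Frobenius error tends to zero has precision tending to zero. This applies to the graphical lasso, to any other penalized likelihood estimator, to selection followed by refitting, and to posterior draws under any prior on positive definite matrices. It also applies to any way of repairing a quasi-posterior draw. Since the fit in Theorem~\ref{thm:main}(2) has bounded eigenvalues, Theorem~\ref{thm:main} also holds for the losses $\|\hat\K-\K\|_\Fr^2/p$ and $\KL(\K,\hat\K)/p$.
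\end{remark}

\begin{remark}\label{rem:spectral}
The difficulty is not that of estimation in spectral norm. All matrices in the support of $\nu$ are within $O(s^{-1/2})$ of one known matrix in that norm. Moreover, when $s\gg\sqrt p$ the obstruction persists for some $n\gg p$, where the inverse sample covariance is already consistent in spectral norm.
\end{remark}

The same models show that contraction in $\nnorm{\cdot}$ does not make quasi-posterior draws positive definite, however close $\kappa$ is to one.

\begin{proposition}\label{prop:indef}
Assume H\ref{H1}, H\ref{H2} and $a_0s\log p\le n\le cs^2\log p$, with $c$ small enough. There is $\K\in\Theta$ for which $\one'\check\K\one<0$ with probability at least $1-Cp^{-3}$.
\end{proposition}
\begin{proof}See Section~\ref{sec:proof:props}.\end{proof}

\section{Some concluding remarks}\label{sec:conclusion}
For $s\log p\ll n\le(1-\delta)n_\star(1)$, one can estimate all $p$ conditional distributions on a graph made mostly of true edges. In the worst case, no such graph carries a good joint Gaussian distribution. In this range the enlarged parameter space of \cite{A15} has a statistical advantage that no prior on positive definite matrices can match.

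The results have three limitations. First, they are minimax statements, and the hard models contain weak edges. They do not settle whether the graphical lasso needs $s^2\log p$ observations for exact recovery when all edges are strong, which is the question raised in \cite{RWRY}. Second, our procedures use $s$ and $\kappa$. Third, the procedure that reaches the sharp constant involves a combinatorial search. The estimator of \cite{RSZZ} reaches the right order in polynomial time, and we do not know whether the constant can be reached in polynomial time.

\section{Proofs}\label{sec:proof}
We write
\[x=\sqrt{\log(p/m)},\qquad y=\sqrt{\log(s/m)},\qquad \ell=x-y,\]
so that $n_\star(m)=2\kappa^2s^2\ell^2$. Since $x^2-y^2=\log(p/s)$, H\ref{H2} gives
\begin{equation}\label{eq:ell}
\tfrac{1-\gamma}2\sqrt{\log p}\le\ell\le x\le\sqrt{\log p}.
\end{equation}
We often bound the spectral norm of a symmetric matrix by its largest absolute row sum. Inequalities that need $s$ or $p$ to be large are ensured by the choice of $s_0$.

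Let $\|M\|_{[r]}$ be the maximum of $|v'Mw|$ over $r$-sparse unit vectors $v,w$. Suppose that $M_1,M_2$ are deterministic, with $p$ columns, at most $p$ rows and norm at most $\kappa$, and that $r\log p\le n$. Bernstein's inequality and a union bound over a $1/4$-net of the sparse unit vectors (see \cite{V}) give the standard estimate
\begin{equation}\label{eq:rip}
\PP\Big(\|M_1(X'X/n-\K^{-1})M_2'\|_{[r]}>C\sqrt r\lambda\Big)\le p^{-5}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:graph} and Theorem~\ref{thm:main}(1)}\label{sec:proof:lower}
Fix a small $\eta>0$, to be specified in Step 2, and let $J=\one\one'/p$. For $d\le p/2$, draw an Erd\H os--R\'enyi graph with edge probability $d/p$. Delete all edges at the vertices whose degree exceeds $(1+\eta)d$. Let $B_d$ be the adjacency matrix of what remains, divided by $d$.

We use Theorem 2.1 of \cite{LLV}. It says that with probability at least $1-1/p$, after reducing in any way the weights of the edges at any $10p/d$ or fewer vertices, the adjacency matrix differs from the original expected adjacency matrix by at most an absolute constant times $\sqrt d+\sqrt{d'}$ in norm. Here $d'$ is the new maximum degree. By the Chernoff and Markov inequalities, more than $10p/d$ vertices have degree above $(1+\eta)d$ with probability at most $de^{-\eta^2d/3}/10$. Hence there are an absolute constant $C_0$ and a number $d_0=d_0(\eta)$ such that
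\begin{equation}\label{eq:expander}
\PP\big(\|B_d-J\|\le C_0/\sqrt d\big)\ge\tfrac12\qquad\text{for }d_0\le d\le p/2 .
\end{equation}

\medskip\noindent\emph{Step 1: the measure $\nu$.}
Set
\[\mu_0=\frac1{1-\eta},\quad \mu_1=\frac\kappa{1+\eta},\quad a=\mu_1+\eta,\quad b=\mu_0+\eta,\quad \eta'=\frac\eta{4(a+b)} .\]
We take $\eta$ small enough that $\mu_0\le\mu_1$, and enlarge $d_0$ so that $C_0/\sqrt{d_0}\le\eta'$. Let $A$ be a fixed realization of $B_{d_0}$ with $\|A-J\|\le\eta'$. Let $d=(1-2\eta)s$ and $B=B_d$, and define
\[\K(B)=\mu_1I-aA+bB,\qquad \K_0=\mu_1(I-J)+\mu_0J .\]
The graph of $\K(B)$ has degree at most $2d_0+(1-\eta)s\le s$. Also $\K(B)-\K_0=-a(A-J)+b(B-J)$. So on the event $\mathcal E=\{\|B-J\|\le C_0/\sqrt d\}$, the matrix $\K(B)$ lies in the convex set
\[\mathcal K=\{K:\ (1-\eta)\K_0\preceq K\preceq(1+\eta)\K_0\}\subseteq\{K:\ I\preceq K\preceq\kappa I\}.\]
Let $\nu$ be the law of $\K(B)$ given $\mathcal E$. It is carried by $\Theta$.

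It is easier to work without the conditioning. Let $\bar\K(B)$ be the projection of $\K(B)$ onto $\mathcal K$ in the Euclidean norm $D\mapsto\|\K_0^{-1/2}D\K_0^{-1/2}\|_\Fr$. In Step 2, $B$ is unconditioned and $X$ is generated from $\bar\K(B)$. Conditioning this model on $\mathcal E$ gives the model $\K\sim\nu$, and by \eqref{eq:expander} it at most doubles the probability of any event.

\medskip\noindent\emph{Step 2: few edges of $B$ can be found.}
For a pair $e=\{j,k\}$, let $w_e=\PP(e\in G(B)\mid X)$. Condition on all the other pairs of the Erd\H os--R\'enyi graph. If the presence of $e$ would give $j$ or $k$ a degree above $(1+\eta)d$, then $e\notin G(B)$ in any case. Otherwise the set of high-degree vertices does not depend on $e$. Then $B$ takes two values, with probabilities $1-z$ and $z=d/p$, and they differ only at $e$.

Let $K_0,K_1$ be the two corresponding values of $\bar\K(B)$, and $f_0,f_1$ the two densities of $X$. Let $t_i$ be the eigenvalues of $K_0^{-1/2}(K_1-K_0)K_0^{-1/2}$. The projection is a contraction, and $\Sigma=\K_0^{-1}=\mu_1^{-1}I+(\mu_0^{-1}-\mu_1^{-1})J$. Therefore
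\[\sum_it_i^2\le\frac{2(b/d)^2(\Sigma_{jj}\Sigma_{kk}+\Sigma_{jk}^2)}{(1-\eta)^2}=\frac{2}{\kappa^2s^2}\big(1+O(\eta)+O(\kappa^2/p)\big),\]
with absolute implied constants. Put $q=x/\ell+\delta/4$. By \eqref{eq:ell}, $1+\delta/4\le q\le1+2/(1-\gamma)$. A Gaussian integral gives
\[\log\int f_1^qf_0^{1-q}=\frac n2\sum_i\big\{q\log(1+t_i)-\log(1+qt_i)\big\}\le\Big(1+\frac Cs\Big)\frac{nq(q-1)}4\sum_it_i^2 .\]
Since $n\le2(1-\delta)\kappa^2s^2\ell^2$, we can fix $\eta$, depending only on $\kappa$ and $\delta$, so that the right side is at most $(1-\delta/2)q(q-1)\ell^2$.

Given $X$ and the other pairs, $e$ is an edge of $B$ with probability $zf_1/f$, where $f=zf_1+(1-z)f_0\ge f_0/2$. The $q$-th moment of this ratio under $f$ is $z^q\int f_1^qf^{1-q}$. By Jensen's inequality,
\[\PE w_e^q\le C(s/p)^q\exp\{(1-\delta/2)q(q-1)\ell^2\}.\]
We sum over $e$, and use $\log(p/m)=x^2$ and $\log(p/s)=2x\ell-\ell^2$:
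\[\frac1{mp}\sum_e\PE w_e^q\le C\exp\Big\{(x-q\ell)^2-\frac\delta2q(q-1)\ell^2\Big\}\le Ce^{-\delta^2\ell^2/16}\le Cp^{-c}.\]
Now let
\[W=|\hat G\cap G(B)|,\qquad N=2|\hat G|+(2d_0+m)p .\]
By H\"older's inequality, $\PE[W\mid X,\hat G]=\sum_{e\in\hat G}w_e\le N^{1-1/q}(\sum_ew_e^q)^{1/q}$. As $N\ge mp$, this gives $\PE[W/N]\le Cp^{-c}$. Markov's inequality and conditioning on $\mathcal E$ then show that, when $\K\sim\nu$,
\begin{equation}\label{eq:few}
\PP(W/N>p^{-c})\le Cp^{-c}.
\end{equation}

\medskip\noindent\emph{Step 3: a good positive definite matrix needs many edges.}
This step is deterministic, with $\K=\K(B)\in\Theta$. We first claim that for $K\succ0$ and symmetric $Y$ with $\|Y\|\le1/(2\kappa)$,
\begin{equation}\label{eq:fenchel}
\langle K-\K,Y\rangle\le2\min\big\{\|K-\K\|_\Fr^2,\KL(\K,K)\big\}+\kappa^2\|Y\|_\Fr^2 .
\end{equation}
For the Frobenius norm this follows from the Cauchy--Schwarz inequality. For the divergence, let $R=\K^{-1/2}K\K^{-1/2}$ and $\tilde Y=\K^{1/2}Y\K^{1/2}$, so that $\|\tilde Y\|\le1/2$. The matrix $R(I-\tilde Y)$ has positive eigenvalues, so $\log\det R(I-\tilde Y)\le\mathrm{Tr}\,R(I-\tilde Y)-p$. Rearranging,
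\[\langle R-I,\tilde Y\rangle\le2\KL(\K,K)-\mathrm{Tr}\,\tilde Y-\log\det(I-\tilde Y)\le2\KL(\K,K)+\|\tilde Y\|_\Fr^2,\]
which proves \eqref{eq:fenchel}.

Let $H$ be the identity plus the adjacency matrix of $\hat G\cup G(A)$. It has at most $N$ ones. Let $U$ be the set of rows with at most $N/(\eta'p)$ ones, so that $|U|\ge(1-\eta')p$. Let $H_U$ agree with $H$ on $U\times U$ and vanish elsewhere. Then $\|H_U\|\le N/(\eta'p)$ and $\|H_U\|_\Fr^2\le N$.

If $K\succ0$ is supported on $\hat G$, then $\langle K,H_U\rangle=\one_U'K\one_U\ge0$. On the other hand $\one_U'A\one_U\ge(1-2\eta')|U|$, and so
\[\langle\K,H_U\rangle\le|U|(\mu_1-a+2a\eta')+2(b/d)W\le-\eta p/4+CW/s .\]
Apply \eqref{eq:fenchel} with $Y=c_1(p/N)H_U$, where $c_1=\min\{\eta'/(2\kappa),\eta/(8\kappa^2)\}$. Taking the infimum over $K$, we obtain
\[c_1\frac pN\Big(\frac{\eta p}4-\frac{CW}s\Big)\le2p\,\mathcal D(\hat G,\K)+c_1\frac pN\cdot\frac{\eta p}8,\]
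and hence
\begin{equation}\label{eq:many}
\frac pN\le C\Big(\mathcal D(\hat G,\K)+\frac W{sN}\Big).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
The graph $\hat G$ contains at most $d_0p+W$ true edges. If $|\hat G|\ge N/4$, then $\PREC(\hat G)\le4(d_0p+W)/N$. If not, then $N\le2(2d_0+m)p$, and $\PREC(\hat G)\le1\le Cmp/N$. In both cases, \eqref{eq:many} and $m\le s$ give
\[\PREC(\hat G)\le C\Big(\frac{mp}N+\frac WN\Big)\le C\Big(m\,\mathcal D(\hat G,\K)+\frac WN\Big).\]
With \eqref{eq:few}, this proves Theorem~\ref{thm:graph}.

For a positive definite fit, $\mathcal D(\hat G,\K)\le\nnorm{\hat\K-\K}^2$. If the fit has level $\alpha$, taking expectations under $\nu$ gives $1-\alpha\le Cm\,\PE\nnorm{\hat\K-\K}^2+Cp^{-c}$. This proves Theorem~\ref{thm:main}(1).\qed

\subsection{Proof of Lemma~\ref{lem:contract}}\label{sec:proof:contract}
We use the standard prior mass argument for tempered likelihoods (see \cite{BPY}). Fix $j$, and write $Z=X^{(j)}$ and $\varepsilon=X_{\cdot j}-Z\theta_{\star j}$. The vector $\varepsilon$ is independent of $Z$, with i.i.d.\ Gaussian entries of variance at most one. With $h=\theta-\theta_{\star j}$,
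\[L(\theta):=q_j(\theta)/q_j(\theta_{\star j})=\exp\big(\varepsilon'Zh/2-\|Zh\|_2^2/4\big).\]
Integrating over $\varepsilon$ and then over $Z$,
\[\PE L(\theta)\le\Big(1+\frac{\|h\|_2^2}{4\kappa}\Big)^{-n/2},\qquad \PE\frac1{L(\theta)}\le\Big(1-\frac{3\|h\|_2^2}4\Big)^{-n/2}\le e^{n\|h\|_2^2},\]
where the second bound holds for $\|h\|_2^2\le1/2$.

The ball $\mathcal B=\{\|h\|_2\le2\sqrt r\lambda\}$ contains a box of half-width $\lambda$ around the $r$-sparse approximation of $\theta_{\star j}$, within its support. The entries of that approximation are at most $\kappa+1$ in size, and $\lambda\ge p^{-3/2}$. So $\Pi(\mathcal B)\ge p^{-Cr}$, and Jensen's inequality on $\mathcal B$ gives $\PE[(\int L\,\mathrm d\Pi)^{-1}]\le p^{Cr}$.

Let $\mathcal A$ be the set where $\|\theta\|_0>C'r$ or $\|h\|_2^2>C'r\lambda^2$. We have $\Pi(\|\theta\|_0>C'r)\le p^{-C'r}$. If $a_0\ge C'$, it follows that $\PE\int_{\mathcal A}L\,\mathrm d\Pi\le p^{-C'r}+p^{-C'r/(16\kappa)}$. For $C'$ large, the Cauchy--Schwarz inequality yields
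\[\PE\,\check\Pi_j(\mathcal A\mid X)\le\PE\,\check\Pi_j(\mathcal A\mid X)^{1/2}\le\Big(\PE\int_{\mathcal A}L\,\mathrm d\Pi\Big)^{1/2}p^{Cr/2}\le p^{-4}.\]
A union bound over $j$ proves the first two claims. On that event, \eqref{eq:rip} at sparsity $Cr$ gives
\[\|X_{\cdot j}-Z\theta_j\|_2^2/n=1/\K_{jj}+O(\|\theta_j-\theta_{\star j}\|_2^2)+O(\sqrt r\lambda).\]
Hence $|\check\K_{jj}-\K_{jj}|\le C\sqrt r\lambda$. The third claim follows because $\|\theta_{\star j}\|_2\le\kappa$.\qed

\subsection{Proof of Propositions~\ref{prop:thin} and~\ref{prop:indef}}\label{sec:proof:props}
Given sets $R_j\subseteq\{1,\dots,p\}\setminus\{j\}$, their \emph{union graph} consists of the pairs $\{j,k\}$ with $k\in R_j$ or $j\in R_k$. It has at least $\frac12\sum_j|R_j|$ edges. So its false discovery proportion is at most twice that of the pooled list $\{(k,j):k\in R_j\}$.

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
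Let $\bar\epsilon=C\epsilon$ be the bound on $\nnorm{\check\K-\K}$ in Lemma~\ref{lem:contract} with $r=s$, and let $M=8\bar\epsilon^2/\alpha$. If $\sum_{k\ne j}\check\K_{kj}^2\le M$, set $c_{kj}=0$ for all $k$. Otherwise let $t_j>0$ solve $\sum_{k\ne j}\min(\check\K_{kj}^2,t_j)=M$, and set $c_{kj}=\min(1,\check\K_{kj}^2/t_j)$. Put $k$ in $R_j$ with probability $c_{kj}$, independently, and let $\hat G$ be the union graph. Sampling probabilities of this form come from matrix sparsification \cite{AM}. Let $\hat\K$ minimize $\nnorm{K-\check\K}$ over symmetric $K$ supported on $\hat G$ with $\nnorm K\le\kappa$.

Condition on a draw with $\nnorm{\check\K-\K}\le\bar\epsilon$. The discarded entries of a column have total square at most $M$. So the restriction of $\K$ to $\hat G$ and the diagonal is within $\sqrt M+\bar\epsilon$ of $\K$. This restriction is feasible, so $\nnorm{\hat\K-\K}\le\sqrt M+3\bar\epsilon$.

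In each column where $t_j$ is defined,
\[\sum_{k:\,\K_{kj}=0}c_{kj}\le\frac{\bar\epsilon^2}{t_j}=\frac\alpha8\sum_kc_{kj}.\]
A sum $S$ of independent Bernoulli variables satisfies $\PE(1+S)^{-1}\le\int_0^1e^{-(1-t)\PE S}\mathrm dt\le1/\max(1,\PE S)$. Let $\mu=\sum_{k,j}c_{kj}$. The expected false discovery proportion of the pooled list is then at most
\[\sum_{(k,j):\,\K_{kj}=0}\frac{c_{kj}}{\max(1,\mu-1)}\le\frac\alpha4 .\]
For $\hat G$ it is at most $\alpha/2$. The excluded draws have probability at most $Cp^{-3}$, and the loss is always at most $4\kappa^2$. The proposition follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indef}]
Take $\K=\K^A+bB$ in the support of $\nu$, where $\K^A=\mu_1I-aA$. Then $\one'\K^A\one\le-\eta p/2$, and the columns of $bB$ have squared norm at most $C/s$. So Lemma~\ref{lem:contract} applies with $r=\lceil2d_0+C/(s\lambda^2)\rceil$, which is at most $s$ when $c$ is small. On its event, each column of $\check\K-\K^A$ has at most $Cr$ non-zero entries and norm at most $C\sqrt r\lambda$. Its absolute sum is therefore at most
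\[Cr\lambda\le C\big(\lambda+1/(s\lambda)\big)\le C\big(s^{-1/2}+\sqrt c\big)<\eta/2 .\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(2)}\label{sec:proof:upper}
Here $n\ge2(1+\delta)\kappa^2s^2\ell^2$. By \eqref{eq:ell},
\begin{equation}\label{eq:regime}
s\lambda\le C,\qquad \epsilon\le Cs^{-1/2},
\end{equation}
and Lemma~\ref{lem:contract} applies with $r=s$. Choose a new $\eta\in(0,1/2)$ and $c_0>0$ such that
\begin{equation}\label{eq:slack}
(1+\delta)^{-1/2}\Big(1+\frac{10\eta}{1-\gamma}\Big)\le1-3c_0,
\end{equation}
and put $u=\eta\sqrt{\log p}$. In this section, ``with high probability'' means with probability at least $1-Cp^{-3}$, uniformly over $\Theta$.

We will construct a graph $\hat G$ and show that, with high probability, its false discovery proportion is at most $\alpha/2$ and there is a symmetric $K$ supported on $\hat G$ with
\begin{equation}\label{eq:goal}
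\|K-\K\|\le1-c_0,\qquad \nnorm{K-\K}\le Cm^{-1/2}.
\end{equation}
This is enough. Let $\hat\K$ be the matrix closest to $\check\K$ in $\nnorm\cdot$ among those supported on $\hat G$ with eigenvalues in $[c_0,\kappa+1]$. Then $K$ is feasible, so $\nnorm{\hat\K-\K}\le\nnorm{K-\K}+2\nnorm{\check\K-\K}$. On the exceptional event the loss is bounded. Note that $K$ is allowed to depend on the unknown $\K$.

\medskip\noindent\emph{Step 1: the noise.}
Let $S_j$ be the set of neighbors of $j$ in $G(\K)$. Let $V$ have columns $V_j=X\K_{\cdot j}/\sqrt{\K_{jj}}$. Its rows are i.i.d.\ $\mathbf N(0,\varrho)$, where $\varrho_{jk}=\K_{jk}/\sqrt{\K_{jj}\K_{kk}}$ and $\|\varrho\|\le\kappa$. For $j\ne k$ define the symmetric arrays
\[\zeta_{jk}=\sqrt n\,\varrho_{jk},\qquad \xi_{jk}=\zeta_{jk}-V_j'V_k/\sqrt n .\]
Fix $j$ and let $v_j=\|V_j\|_2/\sqrt n$. Regressing the other columns on $V_j$ gives
\begin{equation}\label{eq:rep}
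\xi_{jk}=-v_jg_k-\zeta_{jk}(v_j^2-1),\qquad g_k=\frac{V_j'(V_k-\varrho_{jk}V_j)}{\|V_j\|_2}.
\end{equation}
The vector $g$ is centered Gaussian and independent of $V_j$. Its covariance has norm at most $\kappa$, and $g_k$ has variance $1-\varrho_{jk}^2$. We claim that with high probability, for all $j$,
\begin{gather}
|v_j^2-1|\le C\lambda,\qquad \max_k|\xi_{jk}|\le C\sqrt{\log p},\qquad \sum_{k\in S_j}\xi_{jk}^2\le C(s+\log p),\label{eq:noise1}\\
\#\{k:\ \zeta_{jk}=0,\ |\xi_{jk}|>\sqrt2x+u\}\le C(1+m/\log p).\label{eq:noise2}
\end{gather}
The first bound in \eqref{eq:noise1} is a $\chi^2$ tail bound. It implies that the vector $(\zeta_{jk}(v_j^2-1))_k$ has norm at most $C\sqrt{\log p}$. The other two bounds then follow from Gaussian concentration for $g$.

For \eqref{eq:noise2}, note that $\PE(|g_k|-\sqrt2x)_+^2\le e^{-x^2}=m/p$. The distance from $g$ to the cube $[-\sqrt2x,\sqrt2x]^{p-1}$ is a $1$-Lipschitz function of $g$, with mean at most $\sqrt m$. It is therefore at most $\sqrt m+C\sqrt{\log p}$ with probability at least $1-p^{-5}$. Each index counted in \eqref{eq:noise2} has $|g_k|>\sqrt2x+u/2$, and so adds at least $u^2/4$ to the squared distance. This proves \eqref{eq:noise2}.

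\medskip\noindent\emph{Step 2: debiasing the draw.}
We use the debiasing method of \cite{ZZ,JM}. At our sample size the usual entrywise bound on the remaining bias has the same order as the noise, which would spoil the constant. We therefore constrain the debiasing matrix in the norm $\|\cdot\|_{[r]}$. Then only a bounded number of entries per column can have a substantial bias.

\begin{lemma}\label{lem:debias}
There are statistics $T_{kj}$, $k\ne j$, such that with high probability
\[|T_{kj}-\zeta_{jk}-\xi_{jk}|\le C\epsilon\big(|\zeta_{jk}|+\sqrt{\log p}\big)+b_{kj}\qquad\text{for all }k\ne j,\]
where $\sum_{k\in S}b_{kj}^2\le C\log p$ for every $j$ and every set $S$ of at most $s$ indices.
\end{lemma}
\begin{proof}
Choose $r=Cs\ge4s+2$ so that every $\theta_j-\theta_{\star j}$ is $r$-sparse on the event of Lemma~\ref{lem:contract}. Fix $j$. Let $Z$ and $\varepsilon$ be as in Section~\ref{sec:proof:contract}, and let $\Gamma=Z'Z/n$. The matrix $Q_\star=(\PE\Gamma)^{-1}$ has entries $\K_{kl}-\K_{kj}\K_{jl}/\K_{jj}$. So its norm is at most $\kappa$ and its rows are $(2s+1)$-sparse. By \eqref{eq:rip}, with probability at least $1-2p^{-5}$,
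\[\|Q_\star\Gamma-I\|_{[r]}\le C'\epsilon,\qquad \|\Gamma-\PE\Gamma\|_{[r]}\le1/(2\kappa),\]
for a constant $C'$. Let $Q$ be a matrix with $(2s+1)$-sparse rows and $\|Q\Gamma-I\|_{[r]}\le C'\epsilon$, chosen as a measurable function of $Z$ alone. Take $Q=0$ if there is none.

On the event above, any row $w'$ of $Q-Q_\star$ satisfies $\|w\|_2^2/(2\kappa)\le w'\Gamma w\le2C'\epsilon\|w\|_2$, and hence $w'\Gamma w\le C\epsilon^2$. Since $\varepsilon$ is independent of $Z$, we get $\|(Q-Q_\star)Z'\varepsilon/n\|_\infty\le C\epsilon\lambda$ outside an event of probability $p^{-5}$. Now define
\[\tilde\theta=\theta_j+QZ'(X_{\cdot j}-Z\theta_j)/n=\theta_{\star j}+Q_\star Z'\varepsilon/n+\beta,\]
where $\beta=(Q-Q_\star)Z'\varepsilon/n+(I-Q\Gamma)(\theta_j-\theta_{\star j})$. Any $s$ coordinates of $\beta$ have Euclidean norm at most $C\epsilon^2$. Put $b_{kj}=\sqrt{\kappa n}\,|\beta_k|$. These numbers satisfy the stated bound, because $\sqrt n\epsilon^2=s\lambda\sqrt{\log p}\le C\sqrt{\log p}$.

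We have $\varepsilon=V_j/\sqrt{\K_{jj}}$, and the $k$-th column of $ZQ_\star$ is $\sqrt{\K_{kk}}(V_k-\varrho_{jk}V_j)$. By \eqref{eq:rep},
\[-\sqrt{n\K_{jj}/\K_{kk}}\,(\tilde\theta_k-\beta_k)=\zeta_{jk}-v_jg_k=\zeta_{jk}+\xi_{jk}+\zeta_{jk}(v_j^2-1).\]
Set $T_{kj}=-(n\check\K_{jj}/\check\K_{kk})^{1/2}\,\tilde\theta_k$. Using the estimated diagonal in place of the true one introduces a factor $1+O(\epsilon)$. The lemma follows from \eqref{eq:noise1} and a union bound over $j$.
\end{proof}

\medskip\noindent\emph{Step 3: the graph.}
We work on the events of Steps 1 and 2. By Lemma~\ref{lem:debias}, \eqref{eq:regime} and \eqref{eq:noise1}, there are constants $C_1\ge3$ and $C_2\ge5$ with the following properties.
\begin{itemize}
\item If $\zeta_{jk}=0$, then $|T_{kj}|\le C_1\sqrt{\log p}$.
\item If $|\zeta_{jk}|>C_2\sqrt{\log p}$, then $|T_{kj}|>C_1\sqrt{\log p}$.
\item For each $j$, all but $C$ of the indices $k$ with $|\zeta_{jk}|\le C_2\sqrt{\log p}$ satisfy $|T_{kj}-\zeta_{jk}-\xi_{jk}|\le2u$.
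\end{itemize}
The last property holds because at most $C/\eta^2<s$ indices can have $b_{kj}>u$.

Let $L_j=\{k:|T_{kj}|>\sqrt2x+3u\}$. By \eqref{eq:noise2}, it contains at most $k_0=C_3(1+m/\log p)$ non-neighbors of $j$, for a constant $C_3$. Define
\[R_j=\begin{cases}L_j&\text{if }|L_j|\ge4k_0/\alpha,\\ \{k:\ |T_{kj}|>C_1\sqrt{\log p}\}&\text{otherwise},\end{cases}\]
and note that the second set is contained in $L_j$. Let $\hat G$ be the union graph. At most a fraction $\alpha/4$ of each $R_j$ is false, so the false discovery proportion of $\hat G$ is at most $\alpha/2$.

Call a true edge $e$ \emph{small} if $|\zeta_e|\le\sqrt2\ell+7u$, \emph{large} if $|\zeta_e|>C_2\sqrt{\log p}$, and \emph{medium} otherwise. These three classes are not random. Call $e$ \emph{visible} if $|\zeta_e+\xi_e|>\sqrt2x+5u$. We record three facts.
\begin{enumerate}
\item[(a)] All large edges belong to $\hat G$. All other edges have $|\K_e|\le C\lambda$.
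\item[(b)] At each node, at most $C(1+m/\log p)$ visible edges are missing from $\hat G$.
\item[(c)] At each node, the sum of $|\K_e|$ over the small edges is at most $1-3c_0$.
\end{enumerate}
Fact (a) follows from the second property above and from $|\K_e|\le\kappa|\zeta_e|/\sqrt n$. For (b), all but $C$ of the visible edges at $j$ are in $L_j$, and $R_j$ omits fewer than $4k_0/\alpha$ elements of $L_j$. For (c), the sum is at most $s\kappa(\sqrt2\ell+7u)/\sqrt n$, and we apply \eqref{eq:ell} and \eqref{eq:slack}.

\medskip\noindent\emph{Step 4: the case $y\le u$.}
Let $K$ be the restriction of $\K$ to $\hat G$ and the diagonal. A medium edge that is not visible has $|\xi_e|\ge2u-\sqrt2y\ge u/2$. By \eqref{eq:noise1} and (b), at most $C(1+s/\log p)$ medium edges are missing at each node. By (a), (c) and \eqref{eq:regime},
\[\|K-\K\|\le1-3c_0+C\lambda(1+s/\log p)\le1-c_0,\qquad \nnorm{K-\K}\le C\epsilon\le Cm^{-1/2}.\]
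This is \eqref{eq:goal}. When $m=s$ we have $y=0$, and the bound $C\epsilon$ gives the last assertion of the theorem.

\medskip\noindent\emph{Step 5: the case $y>u$.}
Now most medium edges may be missing. We keep a random subset of them and divide each by its probability of being kept. This is the idea of spectral sparsification \cite{AM,SS}, which has also been used for totally positive graphical models \cite{EAR}. The difference here is that the sampling is done by the noise $\xi$, whose entries are dependent.

Let $\tau=\sqrt2y-u>0$. For a medium edge $e$, put
\[\psi_e=\min\big\{1,(\mathrm{sign}(\zeta_e)\xi_e-\tau)_+\big\},\qquad \pi_e=\PE\psi_e^2,\qquad \omega_e=\K_e/\pi_e .\]
Put $\omega_e=\psi_e=0$ at all other positions. If $\psi_e>0$, then $|\zeta_e+\xi_e|>\sqrt2x+6u$, so $e$ is visible.

We first bound $\pi_e$ from below. By Chebyshev's inequality, $|v_j^2-1|\le2/\sqrt n$ with probability at least $1/2$. Also $|\varrho_e|\le C_2\lambda$. With $\bar\Phi$ the standard normal tail, \eqref{eq:rep} gives
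\[\pi_e\ge\frac12\bar\Phi\Big(\frac{\tau+2}{1-C\lambda}\Big)\ge\frac12\bar\Phi\Big(\tau+\frac u4\Big)\ge e^{-(\tau+u/2)^2/2}\ge e^{-y^2+u^2/2}=\frac ms\,p^{\eta^2/2}.\]
Here we used that $u$ is large and that $y>u$. By (a) and \eqref{eq:regime},
\begin{equation}\label{eq:omega}
\bar\omega:=\max_e|\omega_e|\le Cp^{-\eta^2/2}/m .
\end{equation}
Let $F$ be the symmetric matrix with entries $\omega_e\psi_e^2$. Its mean $\PE F$ is the restriction of $\K$ to the medium edges.

\begin{lemma}\label{lem:sparsify}
With high probability, $\nnorm F\le m^{-1/2}$ and $\|F-\PE F\|\le c_0$.
\end{lemma}
\begin{proof}
We use two known inequalities. The first is the Maurey--Pisier inequality \cite[Theorem 2.2]{P}. Let $f$ be a locally Lipschitz, integrable function of a centered Gaussian vector $V$, with values in a finite-dimensional normed space. Let $\dot f$ be its derivative at $V$ in the direction of an independent copy $\tilde V$. Then $\PE\|f-\PE f\|^q\le(\pi/2)^q\,\PE\|\dot f\|^q$ for $q\ge1$. The second is \cite[Theorem 4.1]{T}. A centered Gaussian symmetric $p\times p$ matrix $M$ satisfies $\PP(\|M\|\ge t)\le2p\exp(-t^2/(2\|\PE M^2\|))$.

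Let $\Lambda$ be the maximum over $j$ of $n^{-1/2}$ times the norm of the submatrix of $V$ with columns in $S_j\cup\{j\}$. Each such submatrix has norm at most $\sqrt\kappa(\sqrt n+\sqrt{s+1}+t)$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{V}. Since $s+\log p\le n$, we have $\PE\Lambda^q\le C_q$ for every fixed $q$.

For $w$ supported on $S_j$, we have $\sum_kw_k\dot\xi_{jk}=-(V_j'\tilde Vw+\tilde V_j'Vw)/\sqrt n$. Given $V$, this variable is centered Gaussian, and
\begin{equation}\label{eq:var}
\PE\Big[\Big(\sum_kw_k\dot\xi_{jk}\Big)^2\,\Big|\,V\Big]\le4\kappa\Lambda^2\|w\|_2^2 .
\end{equation}
The vector $w$ may depend on $V$.

Let $N_j=(\sum_k\omega_{jk}^2\psi_{jk}^2)^{1/2}$, so that $\|F_{\cdot j}\|_2\le N_j$. We have
\[\PE N_j^2=\sum_k|\K_{jk}\omega_{jk}|\le Cs\lambda\bar\omega\le C\bar\omega .\]
Also $N_j$ is an $\bar\omega$-Lipschitz function of $(\xi_{jk})_{k\in S_j}$. The Maurey--Pisier inequality and \eqref{eq:var} give $\PE|N_j-\PE N_j|^q\le C_q\bar\omega^q$. Since $\bar\omega\le1$,
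\begin{equation}\label{eq:Nj}
\PE\max_jN_j^q\le C_q\,p\,\bar\omega^{q/2}.
\end{equation}

Almost surely $\dot F_{jk}=\phi_{jk}\dot\xi_{jk}$, where $\phi_{jk}$ is a function of $V$ with $|\phi_{jk}|\le2|\omega_{jk}|\psi_{jk}$. For a unit vector $z$, \eqref{eq:var} gives
\[z'\,\PE[\dot F^2\mid V]\,z=\sum_j\PE\Big[\Big(\sum_k\phi_{jk}z_k\dot\xi_{jk}\Big)^2\,\Big|\,V\Big]\le4\kappa\Lambda^2\sum_{j,k}\phi_{jk}^2z_k^2\le16\kappa\Lambda^2\max_kN_k^2 .\]
Given $V$, the matrix $\dot F$ is centered Gaussian. We apply the two quoted inequalities, and then the Cauchy--Schwarz inequality with \eqref{eq:Nj} at order $2q$:
\[\PE\|F-\PE F\|^q\le C_q(\log p)^{q/2}\,\PE\big[\Lambda^q\max_jN_j^q\big]\le C_q(\log p)^{q/2}\,p\,\bar\omega^{q/2}.\]
Take $q=20/\eta^2$. Then \eqref{eq:omega} gives $p\,\bar\omega^{q/2}\le Cp^{-4}m^{-q/2}$, and both claims follow from Markov's inequality.
\end{proof}

Finally, let $K$ agree with $\K$ on the diagonal and on the large edges, agree with $F$ on the medium edges that belong to $\hat G$, and vanish elsewhere. By (a), $K$ is supported on $\hat G$. Write $\K^{\rm small}$ for the restriction of $\K$ to the small edges, and $F^{\rm miss}$ for the restriction of $F$ to the pairs outside $\hat G$. Then
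\[K-\K=-\K^{\rm small}+(F-\PE F)-F^{\rm miss}.\]
The matrix $F$ is carried by visible edges. So (b) and \eqref{eq:omega} give $\|F^{\rm miss}\|\le Cm\bar\omega\le c_0$. Together with (c) and Lemma~\ref{lem:sparsify}, this yields $\|K-\K\|\le1-c_0$. By (a),
\[\nnorm{K-\K}\le C\sqrt s\lambda+\nnorm F\le Cm^{-1/2}.\]
Thus \eqref{eq:goal} holds in this case too, and the proof is complete.\qed

\end{document}
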